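\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{result}{Result}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PT}{\widetilde{\mathrm{P}}}
\newcommand{\ET}{\widetilde{\mathrm{E}}}
\newcommand{\ab}{\bar{\alpha}}

\begin{document}

\title{A Change of Measure Approach to the Ray Expansion\\
of a Markov-Modulated Fluid Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stable fluid queue fed by $N$ exponential \textbf{on}-\textbf{off}
sources and drained at a non-integer rate $c=\gamma N$, with $\gamma<1$ and the
source rates fixed. Dominici and Knessl found the leading term, as
$N\rightarrow\infty$, of the joint distribution of the buffer content and the
number of active sources, by the ray method and formal matching. We give a short
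proof of their main result. The ray formulas, including the amplitude, hold
uniformly on compact sets that avoid the transition curve and the boundary
layers. They follow from one exponential change of measure and a local limit
theorem. The Bessel function formulas in the corner layer are also proved, by
comparison with a random walk.
\end{abstract}

\section{Introduction}

A fluid queue describes a buffer whose content changes continuously, at a rate
set by a random environment. The basic example is due to Anick, Mitra and Sondhi
\cite{AMS}. There are $N$ independent sources that switch \textbf{on} and
\textbf{off}, and the buffer is drained at a constant rate $c$. Let $F_{k}(x)$
be the steady state probability that $k$ sources are \textbf{on} and the content
is at most $x$. The spectral representation of $F_{k}(x)$ in \cite{AMS} is exact,
but its terms alternate in sign, and this hides its behavior for large $N$.

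For the marginal distribution of the content, Weiss \cite{Weiss} found the
exponential decay rate and Morrison \cite{Morrison} the full leading term. The
joint distribution was studied by Dominici and Knessl \cite{DK1}. Their main
result (Result 1 of \cite{DK1}) approximates $F_{k}(x)$, or
$F_{k}(\infty)-F_{k}(x)$, by $N^{-1}\mathbb{K}e^{N\Psi}$, where $\Psi$ and
$\mathbb{K}$ are computed along rays in the plane of $(y,z)=(x/N,k/N)$. It also
gives a Bessel function approximation in the corner where the rays start. The
derivation is formal: the form of the expansion is assumed, and its constants
come from matching. In a second paper \cite{DK2}, the closest earlier work, the
same authors write $F_{k}(x)$ as an exact contour integral and expand it in eleven
regions, by the Euler-Maclaurin formula and the saddle point method.

Here we prove the main result of \cite{DK1} directly, for fixed source rates and
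fixed $c/N$ in the stable range. We need neither the exact solution nor any
matching. The buffer content is distributed as the maximum of a sum of $N$
independent processes. We tilt their law at a single time. The mean path under
the tilted law is a ray run backwards, and the Jacobian of the ray map is a
simple expression in the tilted covariances. Near its maximum the sum is almost a
parabola, so the leading term is a Gaussian integral. The same computation
applies on both sides of the transition curve. In the corner the model reduces to
a random walk, and Lagrange inversion sums the series that solves it.

The ray formulas are proved at every point with $0<z<1$, except on the transition
curve and on the segment $y=0$, $z\geq c/N$. On the curve, as at $z=0$ and $z=1$,
the amplitude is infinite, and no ray ends on the segment. The separate layer
corrections given for these places in Sections 5--7 of \cite{DK1} are not treated
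here.

The tools are classical. The representation by a maximum is due to Loynes
\cite{Loynes}. Optimizing a Chernoff bound over time is the usual route to
many-sources decay rates \cite{BD}, and most likely paths for this model appear
in \cite{MR}, \cite{Weiss}. Tilting followed by a local limit theorem goes back to
Bahadur and Ranga Rao \cite{BR}, and was applied to queues in discrete time by
Likhanov and Mazumdar \cite{LM}. Our proof of the local limit theorem follows the
method of Shepp \cite{Shepp}. The parabolic shape of high excursions is familiar
for smooth Gaussian processes \cite{KS}, and martingale bounds such as
(\ref{mart}) below are found in \cite{PR}. The ray equations and the corner
formulas are those of \cite{DK1}, but no assertion of \cite{DK1} or \cite{DK2} is
used in the proofs.

Section 2 states the problem. Section 3 describes the rays, and Section 4 proves
the ray formulas (Result \ref{R1}). Section 5 treats the corner (Result
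\ref{R2}), and Section 6 interprets the answers.

\section{Problem statement}

Each source turns \textbf{on} at rate $\lambda$ and \textbf{off} at rate $1$, and
produces fluid at unit rate while \textbf{on}. We fix $\lambda>0$ and $\gamma$ with
$\frac{\lambda}{\lambda+1}<\gamma<1$, and let $N\rightarrow\infty$ through values
for which $c=\gamma N$ is not an integer. We set
\[
b=\lambda(1-\gamma),\quad\rho=\gamma-b>0,\quad\phi=\gamma+b,\quad
u_{0}=\frac{b}{\gamma}<1,\quad S_{0}=-\frac{\rho}{\gamma(1-\gamma)}.
\]
For $x\geq0$ and $0\leq k\leq N$, with $F_{-1}=F_{N+1}=0$, the steady state
distribution satisfies
\begin{gather}
(k-c)F_{k}^{\prime}=\lambda(N-k+1)F_{k-1}+(k+1)F_{k+1}-[\lambda(N-k)+k]F_{k},
\label{ode}\\
F_{k}(0)=0\quad(k>c),\qquad
F_{k}(\infty)=p_{k}=\binom{N}{k}\frac{\lambda^{k}}{(1+\lambda)^{N}}.\nonumber
\end{gather}
By Stirling's formula, uniformly for $z=k/N$ in compact subsets of $(0,1)$,
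\begin{equation}
p_{k}\sim\frac{e^{N\Phi(z)}}{\sqrt{2\pi Nz(1-z)}},\qquad
\Phi(z)=z\ln\frac{\lambda}{z}-(1-z)\ln(1-z)-\ln(\lambda+1).\label{stirling}
\end{equation}

Let $Z(t)$ be the number of \textbf{on} sources, write $\PP_{k}$ for the law with
$Z(0)=k$, and define
\[
A(t)=\int_{0}^{t}[Z(r)-c]\,dr,\qquad M=\sup_{t\geq0}A(t).
\]
By detailed balance, (\ref{ode}) says that $F_{Z(t)}(x-A(t))/p_{Z(t)}$ is a bounded
martingale up to the time when $A$ first exceeds $x$. At that time $A=x$ and
$Z>c$, so the martingale vanishes. If that time never comes, the martingale tends
to $1$, because $A(t)\rightarrow-\infty$. Hence
\begin{equation}
F_{k}(x)=p_{k}\,\PP_{k}[M\leq x].\label{loynes}
\end{equation}

For a single source with state $I(t)\in\{0,1\}$, put
\[
a(t)=\int_{0}^{t}[I(r)-\gamma]\,dr,\qquad
g_{i}(s,t)=\EE\bigl[e^{-sa(t)}\mid I(0)=i\bigr].
\]
The Feynman-Kac formula gives
\begin{equation}
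\frac{\partial}{\partial t}\binom{g_{0}}{g_{1}}=\mathbf{B}(s)\binom{g_{0}}{g_{1}},
\qquad\mathbf{B}(s)=
\begin{pmatrix}
s\gamma-\lambda & \lambda\\
1 & -1-s(1-\gamma)
\end{pmatrix}.\label{FK}
\end{equation}
Below, $C$ and $\eta$ denote positive constants that may change from line to line.
Since $\det\mathbf{B}(s)=\gamma(1-\gamma)s(S_{0}-s)$, we can fix $s_{1}<0$ so close
to $0$ that $\mathbf{B}(s_{1})$ has positive determinant and negative trace. Then
\begin{equation}
\ln g_{i}(s_{1},t)\leq C-\eta t.\label{decay}
\end{equation}
Also $\mathbf{B}(S_{0})$ annihilates $(1,1/u_{0})^{T}$, so
$e^{-S_{0}A(t)}u_{0}^{-Z(t)}$ is a positive martingale. Stopping it when $A$ first
exceeds $0$ gives
\begin{equation}
\PP_{k}[M>0]\leq u_{0}^{c-k}.\label{mart}
\end{equation}

\section{The rays from $(0,\gamma)$}

\subsection{The ray equations}

The ray with parameter $s\in\mathbb{R}$ is the solution of
\begin{equation}
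\dot{y}=z-\gamma,\qquad\dot{z}=\frac{\lambda(1-z)}{u}-zu,\qquad
\dot{u}=u^{2}+(\lambda-1-s)u-\lambda,\label{ray}
\end{equation}
with $(y,z,u)=(0,\gamma,u_{0})$ at $t=0$. We follow it while $0<z<1$ and
$0<u<\infty$. Along it we define $\psi$ and $\omega$ by
\begin{equation}
\dot{\psi}=s\dot{y}+\dot{z}\ln u,\quad\psi(s,0)=\Phi(\gamma),\qquad
\dot{\omega}=\frac{\lambda\omega}{uz},\quad\omega(s,0)=-\frac{1}{1-\gamma}.
\label{psiomega}
\end{equation}
With subscripts denoting partial derivatives, the phase and the amplitude are
\begin{equation}
\Psi=\psi(s,t),\qquad
\mathbb{K}=\frac{\sqrt{\rho}}{2\pi s}\sqrt{\frac{\omega}{z\mathbf{J}}},\qquad
\mathbf{J}=z_{t}y_{s}-z_{s}y_{t}.\label{PsiK}
\end{equation}
There is a first integral,
\begin{equation}
(z-\gamma)\frac{\dot{u}}{u}=\phi-\gamma u-\frac{b}{u},\quad\text{or equivalently}
\quad z\dot{u}=(\lambda-\gamma s)u-\lambda.\label{first}
\end{equation}
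Indeed, both sides of the first equation vanish at $t=0$ and have derivative
$(b/u-\gamma u)\dot{u}/u$.

We record the explicit solution only to identify these functions with those of
\cite{DK1}. Let $\Delta=\sqrt{(s+1-\lambda)^{2}+4\lambda}$,
$r_{1,2}=\frac{1}{2}(s+1-\lambda\pm\Delta)$ and $B=\phi s+(\lambda+1)\rho$. Then
$\dot{u}=(u-r_{1})(u-r_{2})$ and $\ddot{z}=\Delta^{2}(z-\gamma)+B$, with
$\dot{z}(s,0)=\rho$. Using (\ref{first}) for $\psi$ and $\omega$, we get
\begin{gather*}
y=\frac{B(\sinh\Delta t-\Delta t)}{\Delta^{3}}
+\frac{\rho(\cosh\Delta t-1)}{\Delta^{2}},\qquad z=\gamma+\dot{y},\\
\frac{u-r_{1}}{u-r_{2}}=\frac{u_{0}-r_{1}}{u_{0}-r_{2}}e^{\Delta t},\qquad
\omega=\frac{(\lambda-\gamma s)u-\lambda}{u[\rho+\gamma(1-\gamma)s]},\\
\psi=\ln\frac{\lambda}{\gamma(\lambda+1)}+sy+(z-1)\ln u
+\sum_{i=1}^{2}(-1)^{i}\frac{(\lambda-\gamma s)r_{i}-\lambda}{r_{i}\Delta}
\ln\frac{u-r_{i}}{u_{0}-r_{i}},
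\end{gather*}
where the last two formulas are extended to $s=S_{0}$ by continuity. The ray $s=0$
is the transition curve
\[
y=Y_{0}(z)=\frac{z-\gamma}{\lambda+1}
-\frac{\rho}{(\lambda+1)^{2}}\ln\frac{(\lambda+1)z-\lambda}{\rho},\qquad
\gamma\leq z<1.
\]
(In \cite{DK1} a bracket is missing from $z(s,t)$, and the logarithm in $Y_{0}$ is
correct in Section 3 but inverted in Result 1.) The two regions of interest are
\begin{align*}
R&=\{y\geq0,\ 0<z<\gamma\}\cup\{y>Y_{0}(z),\ \gamma\leq z<1\},\\
R^{C}&=\{0<y<Y_{0}(z),\ \gamma<z<1\}.
\end{align*}

\subsection{The functions $\Psi$ and $\mathbb{K}$}

Fix $s$, $t>0$ and $0<z<1$. We \emph{tilt} a source that starts in state $i$ by
multiplying its law by $e^{-sa(t)}/g_{i}(s,t)$. Take the tilted mean vector and
covariance matrix of $(a(t),I(t))$, and average them over $i=0,1$ with weights
$1-z$ and $z$. Call the averages $(Y,m)$ and $\Sigma=(\sigma_{ij})$. They are smooth
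functions of $(s,t,z)$. The matrix $\Sigma$ is positive definite, since the law of
$(a(t),I(t))$ is not carried by a line. Put
\[
H(s,t,z)=(1-z)\ln g_{0}(s,t)+z\ln g_{1}(s,t).
\]
Differentiation under the expectation gives
\begin{equation}
\begin{aligned}
H_{s}&=-Y, & Y_{s}&=-\sigma_{11}, & m_{s}&=-\sigma_{12},\\
H_{t}&=-s(m-\gamma),\quad & Y_{t}&=m-\gamma-s\sigma_{12},\quad &
m_{t}&=\lambda(1-m)-m-s\sigma_{22}.
\end{aligned}\label{derivs}
\end{equation}
In particular, where $m=\gamma$,
\begin{equation}
D:=Y_{s}m_{t}-Y_{t}m_{s}=\rho\sigma_{11}+s\det\Sigma
=\sigma_{11}(\rho+s\sigma_{22})-s\sigma_{12}^{2}.\label{D}
\end{equation}

Let $h(r)=g_{1}(s,r)/g_{0}(s,r)$. A tilted source is a Markov chain (a Doob
transform). At time $t-r$ it turns \textbf{on} at rate $\lambda h(r)$ and
\textbf{off} at rate $1/h(r)$, and after time $t$ it has the original rates. Let
$\zeta(r)$ be the averaged probability that it is \textbf{on} at time $t-r$. Then
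$0<\zeta<1$, $\zeta(0)=m$, $\zeta(t)=z$, and by (\ref{FK})
\begin{equation}
\dot{\zeta}=\frac{\zeta}{h}-\lambda(1-\zeta)h,\qquad
\dot{h}=1-(s+1-\lambda)h-\lambda h^{2},\qquad h(0)=1.\label{mean}
\end{equation}
The substitution $u=\lambda(1-\zeta)h/\zeta$ turns (\ref{mean}) into the last two
equations of (\ref{ray}), and gives $u=u_{0}$ when $(\zeta,h)=(\gamma,1)$. So the
ray $s$ is at the point $(y,z)$ at time $t$ if and only if
\begin{equation}
Y(s,t,z)=y,\qquad m(s,t,z)=\gamma,\label{raycond}
\end{equation}
and in that case $\zeta(r)=z(s,r)$.

Along a ray we have $H_{t}=0$ and $\Phi^{\prime}(z)+H_{z}=\ln u$. The equation for
$\zeta$ is linear, so $m_{z}=\exp[-\int_{0}^{t}(1/h+\lambda h)\,dr]>0$, and the
logarithmic derivative of $(1-z)m_{z}$ along the ray is
$-1/[(1-z)h]=-\lambda/(uz)$. Comparison with (\ref{psiomega}) shows that
\[
\psi=\Phi(z)+sy+H,\qquad\omega=-\frac{1}{(1-z)m_{z}}.
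\]
Differentiating (\ref{raycond}) in $s$ and $t$ gives
\begin{equation}
\dot{z}=-\frac{m_{t}}{m_{z}}=\frac{\rho+s\sigma_{22}}{m_{z}},\qquad
z_{s}=-\frac{m_{s}}{m_{z}},\qquad
\mathbf{J}=z_{t}Y_{s}-z_{s}Y_{t}=-\frac{D}{m_{z}}.\label{JD}
\end{equation}
Therefore
\begin{equation}
\Psi=\Phi(z)+sy+H,\qquad
\mathbb{K}=\frac{1}{2\pi s}\sqrt{\frac{\rho}{z(1-z)D}}.\label{ident}
\end{equation}

\subsection{The sign of the Jacobian}\label{sign}

We show that \emph{$D>0$ at every point of a ray with $t>0$ and $y\geq0$.} If
$s\geq0$, this is clear from the first expression in (\ref{D}). If $s<0$ and
$\dot{z}>0$, it follows from the second expression and (\ref{JD}). It remains to
treat the case $\dot{z}\leq0$.

Let $q=\ln u$. From (\ref{ray}),
\[
\dot{q}(s,0)=S_{0}-s,\qquad\ddot{q}=\Bigl(u+\frac{\lambda}{u}\Bigr)\dot{q},\qquad
\ddot{z}+\Bigl(u+\frac{\lambda}{u}\Bigr)\dot{z}
=-\Bigl[zu+\frac{\lambda(1-z)}{u}\Bigr]\dot{q}.
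\]
If $s\geq S_{0}$, then $\dot{q}\leq0$, so $\dot{z}\exp\int(u+\lambda/u)$ does not
decrease and $\dot{z}$ stays positive. Hence in our case $s<S_{0}$, and
$\dot{q},\ddot{q}>0$. Now $\dot{z}\exp\int(u+\lambda/u)$ is strictly decreasing, so
$\dot{z}$ changes sign at most once, from plus to minus. The same is then true of
$\dot{y}=z-\gamma$. Since $y\geq0$ at time $t$, we have $y>0$ on $(0,t)$.

Use $q$ in place of $t$ as a coordinate. Write $\dot{q}=f_{1}(q)-s$, and let
$f_{2}(q)=\phi-\gamma e^{q}-be^{-q}$. Neither $f_{1}$ nor $f_{2}$ involves $s$, and
by (\ref{first})
\[
z-\gamma=\frac{f_{2}(q)}{f_{1}(q)-s},\qquad
y=\int_{\ln u_{0}}^{q}\frac{f_{2}(q^{\prime})}{[f_{1}(q^{\prime})-s]^{2}}\,dq^{\prime}.
\]
In these coordinates $z_{s}=y_{q}=(z-\gamma)/\dot{q}$, while
\[
y_{s}=2\int_{0}^{t}\frac{\dot{y}}{\dot{q}}\,dr
=\frac{2y}{\dot{q}}+2\int_{0}^{t}\frac{y\ddot{q}}{\dot{q}^{2}}\,dr>0.
\]
Thus $\mathbf{J}=\dot{q}(z_{q}y_{s}-z_{s}y_{q})=\dot{z}y_{s}-(z-\gamma)^{2}/\dot{q}$.
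This is negative if $\dot{z}<0$. It is also negative if $\dot{z}=0$, since then
$z>\gamma$. By (\ref{JD}), $D>0$.

\subsection{The ray through a given point}\label{unique}

Fix $(y,z)\in R\cup R^{C}$. We show that \emph{(\ref{raycond}) has exactly one
solution $(s,t)$, and that $s<0$ in $R$ and $s>0$ in $R^{C}$.}

As $s$ increases, $Y(s,r,z)$ decreases from $(1-\gamma)r$ to $-\gamma r$. So
$Y(s,r,z)=y$ is solvable exactly when $r>t_{0}=y/(1-\gamma)$. The solution
$\hat{s}(r)$ is unique and smooth, and has the sign of $Y(0,r,z)-y$. Put
\[
W(r)=\min_{s}[sy+H(s,r,z)]=\hat{s}y+H(\hat{s},r,z),\qquad\hat{m}(r)=m(\hat{s},r,z).
\]
By (\ref{derivs}) and Section \ref{sign},
\begin{equation}
W^{\prime}=-\hat{s}(\hat{m}-\gamma),\qquad\text{and}\qquad
\hat{m}^{\prime}=-D/\sigma_{11}<0\quad\text{wherever }\hat{m}=\gamma.\label{Wprime}
\end{equation}
Hence $\hat{m}-\gamma$ has at most one zero.

Near both ends of $(t_{0},\infty)$ we have $Y(0,r,z)<y$, so $\hat{s}<0$. Moreover
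$W\rightarrow-\infty$ at both ends. For $r\rightarrow\infty$ this follows from
(\ref{decay}). For $r\downarrow t_{0}>0$ it holds because
$\limsup W(r)\leq sy+H(s,t_{0},z)$ for every $s$. The right side tends to $-\infty$
as $s\rightarrow-\infty$, since a source that starts \textbf{off} has
$a(t_{0})<y$. If $t_{0}=0$, then $y=0$ and $z<\gamma$, and we use
$W(r)\leq H(-K/r,r,z)\rightarrow K(z-\gamma)$, with $K$ arbitrarily large. By
(\ref{Wprime}), $\hat{m}-\gamma$ therefore takes both signs, and it has exactly one
zero $t$. We set $s=\hat{s}(t)$.

The untilted mean $Y(0,r,z)$ is concave in $r$ with maximum $Y_{0}(z)$ if
$z>\gamma$, and is negative if $z\leq\gamma$. So in $R$ we have $\hat{s}<0$
everywhere, and
\begin{equation}
W\text{ increases on }(t_{0},t),\quad W\text{ decreases on }(t,\infty),\quad
W^{\prime\prime}(t)=sD/\sigma_{11}<0.\label{unimodal}
\end{equation}
In $R^{C}$ we have $\hat{s}>0$ on a bounded interval, at whose ends $W=0$. By
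Rolle's theorem and (\ref{Wprime}) this interval contains $t$, so $s>0$.

\section{The ray expansion}

Let $(y,z)=(x/N,k/N)$ converge, as $N\rightarrow\infty$, to a point of
$R\cup R^{C}$. Since $D\neq0$, the implicit function theorem shows that the solution
$(s,t)$ of (\ref{raycond}) converges as well. We suppress the dependence on $N$,
and all estimates are for $N$ large. Let $\mathcal{E}$ be the event $\{M\leq x\}$ if
$s>0$, and $\{M>x\}$ if $s<0$. We shall prove that
\begin{equation}
\PP_{k}[\mathcal{E}]\sim\frac{e^{NW(t)}}{|s|}\sqrt{\frac{\rho}{2\pi ND}}.\label{goal}
\end{equation}

Let $\PT$ be the law obtained from $\PP_{k}$ by tilting every source with the
parameters $(s,t)$. The sources remain independent. Put
\[
V=A(t)-x,\qquad\xi=\frac{Z(t)-c}{\sqrt{N}},\qquad L=\ln N,\qquad
\delta=\frac{L}{\sqrt{N}}.
\]
By (\ref{raycond}), $(V/\sqrt{N},\xi)$ has mean zero and covariance $\Sigma$ under
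$\PT$, and
\begin{equation}
d\PP_{k}=e^{NW(t)}e^{sV}\,d\PT.\label{tilt}
\end{equation}
Call an event \emph{negligible} if its $\PP_{k}$-probability is
$o(N^{-1/2}e^{NW(t)})$. We shall use Hoeffding's inequality \cite{Hoeffding}: if $S$
is a centered sum of $N$ independent variables, each confined to an interval of
length $d$, then $\EE e^{\theta S}\leq e^{N\theta^{2}d^{2}/8}$, and so
$\PP[S\geq v]\leq e^{-2v^{2}/(Nd^{2})}$ for $v\geq0$.

\subsection{A local limit theorem}

Let $n(\cdot,\cdot)$ be the centered normal density whose covariance is the limit of
$\Sigma$, and let $\sigma^{2}=\det\Sigma/\sigma_{11}$. We claim that
\begin{equation}
\sqrt{N}\,\PT[V\in dv,\ \xi\in d\xi]\rightarrow n(0,\xi)\,dv\,d\xi
\quad\text{vaguely},\label{LLT}
\end{equation}
and that, for all integers $i,j$ with $|j|\leq\rho L+1$,
\begin{equation}
\sqrt{N}\,\PT\bigl[V\in[i,i+1],\ \xi\in[j,j+1]\bigr]
\leq C\exp\Bigl(-\frac{j^{2}}{2\sigma^{2}}+C|j|+C\delta|i|\Bigr).\label{box}
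\end{equation}

Consider the event that a source switches exactly once in $[0,t]$. It shows that the
tilted law of $(a(t),I(t))$ dominates a fixed multiple of the uniform law on a
segment of length $t$ parallel to the first axis. For each $K$, the characteristic
function of this law at $(\theta_{1},\theta_{2})$ is therefore at most
$e^{-\eta\theta_{1}^{2}}$ in modulus, for $|\theta_{1}|\leq K$ and all $\theta_{2}$.
Let $G(v)=\int\widehat{G}(\theta_{1})e^{i\theta_{1}v}d\theta_{1}$ be integrable, with
$\widehat{G}$ continuous and compactly supported. The central limit theorem and
dominated convergence give
\begin{align}
\sqrt{N}\,\ET\bigl[G(V)e^{i\theta_{2}\xi}\bigr]
&=\int\widehat{G}\Bigl(\frac{\theta_{1}}{\sqrt{N}}\Bigr)
\ET\bigl[e^{i\theta_{1}V/\sqrt{N}+i\theta_{2}\xi}\bigr]\,d\theta_{1}\label{fourier}\\
&\rightarrow\iint G(v)e^{i\theta_{2}\xi}n(0,\xi)\,dv\,d\xi.\nonumber
\end{align}
Take $G>0$, for instance a Fej\'{e}r kernel convolved with a normal density, and
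apply this to each of the functions $G(v)e^{i\theta v}$. By L\'{e}vy's continuity
theorem, the measures in (\ref{LLT}) converge weakly after multiplication by $G(v)$.
This proves (\ref{LLT}).

The equality in (\ref{fourier}), applied to translates of $G$, also gives
$\PT[V\in[i,i+1]]\leq C/\sqrt{N}$ for all $i$. This bound persists if the law of each
source is multiplied by a density bounded away from $0$. Now
$\xi^{\prime}=\xi-\sigma_{12}V/(\sigma_{11}\sqrt{N})$ is a centered sum of independent
terms of size $O(N^{-1/2})$, with variance $\sigma^{2}$. For $\theta=O(L)$, expanding
the cumulants gives $\ET e^{\theta\xi^{\prime}}\leq Ce^{\sigma^{2}\theta^{2}/2}$. A
further tilt by $e^{\theta\xi^{\prime}}$ then yields
\[
\sqrt{N}\,\ET\bigl[e^{\theta\xi^{\prime}};\ V\in[i,i+1]\bigr]
\leq Ce^{\sigma^{2}\theta^{2}/2}.
\]
With $\theta=j/\sigma^{2}$, Markov's inequality gives (\ref{box}).

\subsection{Restriction to a short time interval}

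Let $M_{\delta}$ be the maximum of $A$ on $[t-\delta,t+\delta]$, and define
$\mathcal{E}^{\prime}$ like $\mathcal{E}$, with $M_{\delta}$ in place of $M$. We show
that $\{M_{\delta}\leq x<M\}$ is negligible, so that $\mathcal{E}$ may be replaced by
$\mathcal{E}^{\prime}$.

In a closed time interval, take a grid that contains its finite endpoints and has
spacing between $1/(2N)$ and $1/N$. When $A$ rises above $x$ we have $Z>c$, and with
probability at least $e^{-1-\lambda}$ no source switches before the next grid point.
By the strong Markov property,
\begin{equation}
\PP_{k}[A>x\text{ somewhere in the interval}]
\leq e^{1+\lambda}\sum_{r\in\text{grid}}\PP_{k}[A(r)>x].\label{grid}
\end{equation}
By (\ref{decay}), $\PP_{k}[A(r)>x]\leq e^{N(C-\eta r)}$. So we may disregard all times
beyond a large constant $t_{1}$. There remain $O(N)$ grid points $r\in[0,t_{1}]$ with
$|r-t|\geq\delta$.

Suppose that $s<0$. For $r\leq t_{0}$ we cannot have $A(r)>x$. For $r>t_{0}$,
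Chernoff's bound with $\hat{s}(r)<0$, together with (\ref{unimodal}), gives
\[
\PP_{k}[A(r)>x]\leq e^{NW(r)}\leq e^{NW(t)-\eta L^{2}}.
\]
The claim follows from (\ref{grid}). The same bound, with an extra bounded factor
$e^{|\hat{s}|}$, shows that
\begin{equation}
\{A(t\pm\delta)>x-1\}\text{ are negligible when }s<0.\label{ends}
\end{equation}

Suppose that $s>0$. The mean path $\mu(r)=\ET Z(r)/N$ has $\mu(t)=\gamma$, and
$\mu^{\prime}\leq-\eta$ on $[0,t_{1}]$. Indeed, before time $t$ it is the ray run
backwards, on which $\dot{z}>0$, and afterwards it relaxes towards
$\lambda/(\lambda+1)$. Hence $\ET[A(r)-A(t)]\leq-\eta N(r-t)^{2}$. Hoeffding's
inequality gives $\PT[A(r)-A(t)>-1]\leq e^{-\eta L^{2}}$ at each grid point. If
$M_{\delta}\leq x$ and $A$ exceeds $x$ before time $t_{1}$, then one of these $O(N)$
events occurs, because $|\dot{A}|\leq N$. In addition $e^{sV}\leq1$, so the claim
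follows from (\ref{tilt}).

\subsection{The parabola}

For either sign of $s$, the switching rates under $\PT$ are Lipschitz in time. So
$\mu^{\prime}$ is Lipschitz, and $\mu^{\prime}(t)=b-\gamma=-\rho$. Put
\[
\Theta=\int_{t-\delta}^{t+\delta}|Z(r)-Z(t)+\rho N(r-t)|\,dr.
\]
For $|r-t|\leq\delta$ we have
\begin{equation}
\Bigl|A(r)-x-\Bigl[V+\sqrt{N}\xi(r-t)-\frac{\rho N}{2}(r-t)^{2}\Bigr]\Bigr|
\leq\Theta.\label{parabola}
\end{equation}
This parabola has maximum $V+\xi^{2}/(2\rho)$, and its vertex lies in
$[t-\delta,t+\delta]$ exactly when $|\xi|\leq\rho L$.

The difference $Z(r)-Z(t)$ is a sum of independent variables in $\{-1,0,1\}$, with
variance $O(N\delta)$ and mean $-\rho N(r-t)+O(L^{2})$. With
$\theta=(N\delta)^{-1/2}$ it follows that
$\ET\exp(\theta|Z(r)-Z(t)+\rho N(r-t)|)\leq C$. Since $\theta/(2\delta)\geq N^{1/5}$,
Jensen's inequality gives
\begin{equation}
\ET\exp(N^{1/5}\Theta)\leq C.\label{Theta}
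\end{equation}

For $|\epsilon|\leq1$ define
\[
\mathcal{E}_{\epsilon}=\Bigl\{s\Bigl(V+\frac{\xi^{2}}{2\rho}\Bigr)\leq\epsilon,\
|\xi|\leq\rho L\Bigr\}.
\]
We claim that for each fixed $\epsilon\in(0,1)$, apart from a negligible event,
\begin{equation}
\mathcal{E}_{-\epsilon}\subset\mathcal{E}^{\prime}\subset\mathcal{E}_{\epsilon}.
\label{sandwich}
\end{equation}
There are three cases.

1) $\Theta\leq1/L$ and $|\xi|\leq\rho L$. Here (\ref{sandwich}) follows from
(\ref{parabola}).

2) $\Theta>1/L$. On $\mathcal{E}^{\prime}\cup\mathcal{E}_{1}$ we have
$sV\leq1+|s|(L|\xi|+\Theta)$, by (\ref{parabola}) and the definitions. Hoeffding's
inequality gives $\ET e^{2|s|L|\xi|}\leq e^{CL^{2}}$. By (\ref{Theta}) and the
Cauchy-Schwarz inequality,
\[
\ET\bigl[e^{sV};\ \mathcal{E}^{\prime}\cup\mathcal{E}_{1},\ \Theta>1/L\bigr]
\leq C\exp\bigl(CL^{2}-N^{1/5}/(4L)\bigr).
\]
So this part is negligible.

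3) $\Theta\leq1/L$ and $|\xi|>\rho L$. Only $\mathcal{E}^{\prime}$ can occur. If
$s>0$, then $e^{sV}\leq1$ on it, and $\PT[|\xi|>\rho L]\leq2e^{-2\rho^{2}L^{2}}$. If
$s<0$, the parabola is monotone on the interval, so $M_{\delta}>x$ implies one of the
events (\ref{ends}). This part is negligible too.

\subsection{The leading term}

It remains to evaluate $\sqrt{N}\,\ET[e^{sV};\mathcal{E}_{\epsilon}]$. If the unit
square $(i,j)$ of (\ref{box}) meets $\mathcal{E}_{\epsilon}$, then
\[
si\leq\Gamma_{j}:=-\frac{sj^{2}}{2\rho}+C(|j|+1).
\]
This implies $si\leq\Gamma_{j}+\kappa(|\Gamma_{j}|-|si|)$ for any $\kappa\in(0,1)$. By
(\ref{D}) and Section \ref{sign},
\[
\frac{1}{\sigma^{2}}+\frac{s}{\rho}=\frac{D}{\rho\det\Sigma}>0.
\]
Taking $\kappa$ small, we see from (\ref{box}) that the square contributes
$O(e^{-\eta(|i|+j^{2})})$, uniformly in $N$. These bounds are summable, so we may pass
to the limit by (\ref{LLT}). With $s$ and $\Sigma$ now denoting their limits,
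\begin{align*}
\sqrt{N}\,\ET[e^{sV};\mathcal{E}_{\epsilon}]
&\rightarrow\iint_{sv\leq\epsilon-s\xi^{2}/(2\rho)}e^{sv}n(0,\xi)\,dv\,d\xi\\
&=\frac{e^{\epsilon}}{2\pi|s|\sqrt{\det\Sigma}}\int
\exp\Bigl[-\frac{\xi^{2}}{2}\Bigl(\frac{1}{\sigma^{2}}+\frac{s}{\rho}\Bigr)\Bigr]d\xi
=\frac{e^{\epsilon}}{|s|}\sqrt{\frac{\rho}{2\pi D}}.
\end{align*}
Letting $\epsilon\downarrow0$ in (\ref{sandwich}) proves (\ref{goal}). We multiply by
$p_{k}$ and use (\ref{stirling}), (\ref{loynes}) and (\ref{ident}). The convergent
sequence $(y,z)$ was arbitrary, so we have proved the following.

\begin{result}\label{R1}
Fix $\lambda>0$ and $\frac{\lambda}{\lambda+1}<\gamma<1$, and let $N\rightarrow\infty$
with $c=\gamma N$ not an integer. Each point of $R\cup R^{C}$ has exactly one pair of
ray coordinates $(s,t)$. At that point $\mathbf{J}<0$, and $s<0$ in $R$ while $s>0$ in
$R^{C}$. With $(y,z)=(x/N,k/N)$ and $\Psi,\mathbb{K}$ as in (\ref{PsiK}),
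\begin{align*}
F_{k}(x)&\sim\frac{1}{N}\,e^{N\Psi(y,z)}\,\mathbb{K}(y,z)\quad\text{in }R^{C},\\
F_{k}(\infty)-F_{k}(x)&\sim-\frac{1}{N}\,e^{N\Psi(y,z)}\,\mathbb{K}(y,z)
\quad\text{in }R,
\end{align*}
uniformly on compact subsets. The compact subsets of $R$ may include points with $y=0$
and $0<z<\gamma$.
\end{result}

\section{The corner layer at $(0,\gamma)$}

We now take $k=\lfloor c\rfloor+l$ and $x=\chi/N$, with $l\in\mathbb{Z}$ and
$\chi\geq0$ fixed. We write
\[
\alpha=c-\lfloor c\rfloor,\quad\ab=1-\alpha,\quad\beta=2\sqrt{\gamma b},\quad
\theta_{j}=-\frac{\phi}{j+\ab}\quad(j\geq0).
\]

\subsection{The random walk}

Let $Z^{\ast}$ be the walk on $\mathbb{Z}$ that steps up at rate $b$ and down at rate
$\gamma$, started at $l$. Put $A^{\ast}(r)=\int_{0}^{r}(Z^{\ast}-\alpha)$ and
$M^{\ast}=\sup_{r\geq0}A^{\ast}(r)$. On bounded sets of states, the jump rates of
$Z(r/N)-\lfloor c\rfloor$ differ from those of $Z^{\ast}$ by $O(1/N)$. So for any fixed
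$r_{0}$ the two processes can be coupled to agree on $[0,r_{0}]$ with probability
tending to $1$, and then $NA(r/N)=A^{\ast}(r)$ there.

Given $K>0$, we have $Z^{\ast}(r_{0})\leq-K$ with probability close to $1$ if $r_{0}$ is
large. From such a state, each integral later exceeds its current value with probability
at most $u_{0}^{K}$. For $A$ this is (\ref{mart}), and for $A^{\ast}$ it holds because
the walk must first reach $1$. Hence, uniformly in $\alpha$,
\begin{equation}
\PP_{k}[M\leq\chi/N]=\PP[M^{\ast}\leq\chi]+o(1).\label{couple}
\end{equation}
If $\chi=0$ and $l\geq1$, both probabilities vanish. Otherwise $\PP[M^{\ast}\leq\chi]$ is
bounded below uniformly in $\alpha$, because the walk may descend quickly to a state
$\leq0$ and never reach $1$ afterwards.

\subsection{The spectral representation}

With $J$ denoting the Bessel function, define
\begin{equation}
Q_{l}(\chi)=\sqrt{\frac{\rho}{\phi}}\sum_{j\geq0}\frac{(j+\ab)^{j}}{j!}\,
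e^{2b/\theta_{j}+\theta_{j}\chi}\,u_{0}^{-(l-1-j)/2}
J_{l-1-j}\Bigl(\frac{\beta}{\theta_{j}}\Bigr).\label{Q}
\end{equation}
We show that $Q_{l}(\chi)=\PP[M^{\ast}>\chi]$. Introduce
\[
f(w)=\frac{\gamma w-b/w+2b}{\phi}-\ln w,\qquad
f^{\prime}(w)=\frac{(\gamma w-b)(w-1)}{\phi w^{2}}.
\]
On $(u_{0},\infty)$ this function has its only minimum at $w=1$, where $f=1$ and
$f^{\prime\prime}=\rho/\phi$. On the circle $|w|=\sqrt{u_{0}}$ we have
$\operatorname{Re}f=f(\sqrt{u_{0}})>1$.

We have $|J_{n}|\leq1$ on the real line for integer $n$, and
$(j+\ab)^{j}/j!\leq e^{j+1}$. So the $j$th term of (\ref{Q}) is
$O(u_{0}^{-l/2}e^{j[1-f(\sqrt{u_{0}})]})$. Thus $|Q_{l}|\leq Cu_{0}^{-l/2}$, and we may
differentiate term by term. The recurrence
$J_{n-1}(v)+J_{n+1}(v)=(2n/v)J_{n}(v)$, with $n=l-\alpha+\phi/\theta_{j}=l-1-j$, gives
\begin{equation}
(l-\alpha)Q_{l}^{\prime}=bQ_{l+1}+\gamma Q_{l-1}-\phi Q_{l}.\label{cornereq}
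\end{equation}
Let $\tau$ be the time when $A^{\ast}$ first exceeds $\chi$. By (\ref{cornereq}) and the
bound on $Q_{l}$, the process $Q_{Z^{\ast}(r)}(\chi-A^{\ast}(r))$, stopped at $\tau$, is a
martingale. The event $\{\tau>r\}$ contributes to its mean at most
\[
C\,\EE\,u_{0}^{-Z^{\ast}(r)/2}=Cu_{0}^{-l/2}e^{-(\phi-\beta)r}\rightarrow0
\qquad(r\rightarrow\infty).
\]
At time $\tau$ we have $A^{\ast}=\chi$ and $Z^{\ast}\geq1$. So
$Q_{l}(\chi)=\PP[\tau<\infty]=\PP[M^{\ast}>\chi]$, provided that
\begin{equation}
Q_{l}(0)=1,\qquad l\geq1.\label{BC}
\end{equation}

\subsection{The boundary condition}

To prove (\ref{BC}) we sum the series. The generating function
$\sum_{n}J_{n}(v)w^{n}=e^{v(w-1/w)/2}$ gives, in a thin annulus around
$|w|=\sqrt{u_{0}}$,
\begin{equation}
\sum_{l\in\mathbb{Z}}Q_{l}(\chi)w^{l}=\sqrt{\frac{\rho}{\phi}}\,w^{\alpha}
\sum_{j\geq0}\frac{(j+\ab)^{j}}{j!}\,e^{-(j+\ab)f(w)}e^{\theta_{j}\chi}.\label{gen}
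\end{equation}
Lagrange inversion gives the classical identity for the tree function (see
\cite{Lambert})
\begin{equation}
\sum_{j\geq0}\frac{(j+\ab)^{j}}{j!}\,(Te^{-T})^{j+\ab}=\frac{T^{\ab}}{1-T},
\qquad0<T<1.\label{lagrange}
\end{equation}
We therefore need to solve $T-\ln T=f(w)$, and we do so on all of $|w|>u_{0}$.

The map $T\mapsto T-\ln T$ has derivative $(T-1)/T$. It is the Schwarz-Christoffel map of
the upper half plane onto the slit half plane
$\Omega=\{\operatorname{Im}>-\pi\}\setminus[1,\infty)$. Let $w=re^{i\vartheta}$ with
$r>u_{0}$ and $0<\vartheta<\pi$. Then
\[
\operatorname{Im}f(w)=\frac{\gamma r+b/r}{\phi}\sin\vartheta-\vartheta>-\pi.
\]
If this vanishes, then $\gamma r+b/r>\phi$, so $r>1$. Since $\vartheta\cot\vartheta<1$, we
then have
\[
\operatorname{Re}f(w)=\vartheta\cot\vartheta\,\tanh\Bigl(\ln\frac{r}{\sqrt{u_{0}}}\Bigr)
+\frac{2b}{\phi}-\ln r<\frac{\rho}{\phi}+\frac{2b}{\phi}=1.
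\]
Thus $f(w)\in\Omega$, and $T-\ln T=f(w)$ defines a holomorphic function $T(w)$ with
$\operatorname{Im}T>0$. As $w$ approaches a real point of modulus greater than $u_{0}$,
$f(w)$ approaches $\partial\Omega$, so $\operatorname{Im}T\rightarrow0$. By the reflection
principle, $T$ extends holomorphically to $|w|>u_{0}$.

This function has no zeros, since $Te^{-T}=e^{-f(w)}$. On the two real half lines it is
increasing and has the sign of $w$. It equals $1$ only at $w=1$, where
$T^{\prime}(1)^{2}=f^{\prime\prime}(1)=\rho/\phi$. As $w\rightarrow\infty$ we have
$|f|\rightarrow\infty$, so $T$ tends to $0$ or to $\infty$, by connectedness. The first is
impossible because $T>1$ on $(1,\infty)$. Hence $T/w\rightarrow\gamma/\phi$, and
$(T/w)^{\ab}$ is holomorphic on $\{|w|>u_{0}\}\cup\{\infty\}$.

For real $w$ near $\sqrt{u_{0}}$ we have $0<T<1$. So (\ref{gen}) and (\ref{lagrange}) give,
first for these $w$ and then throughout the annulus,
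\[
\sum_{l\in\mathbb{Z}}Q_{l}(0)w^{l}=\sqrt{\frac{\rho}{\phi}}\,\frac{w\,(T/w)^{\ab}}{1-T}.
\]
The right side is holomorphic on $\{|w|>u_{0}\}\cup\{\infty\}$, except for a simple pole at
$w=1$ with principal part $1/(1-w)$. After we subtract $1/(1-w)=\sum_{l\geq0}w^{l}$, no
positive powers of $w$ remain. This proves (\ref{BC}).

\subsection{The integral representation}

For $\theta>0$ let $\nu=\phi/\theta$ and
$\Lambda_{l}(\theta)=-\int_{0}^{\infty}e^{-\theta\chi}Q_{l}^{\prime}(\chi)\,d\chi$. This
operation replaces $e^{\theta_{j}\chi}$ in (\ref{gen}) by $\nu/(\nu+j+\ab)$. Multiply
(\ref{lagrange}) by $(Te^{-T})^{\nu}(1-T)/T$ and integrate from $0$ to $T(w)$. The outcome is
\begin{equation}
\sum_{l\in\mathbb{Z}}\Lambda_{l}(\theta)w^{l}=\sqrt{\frac{\rho}{\phi}}\,\nu^{\alpha-\nu}
w^{\alpha}e^{\nu f(w)}\int_{0}^{\nu T(w)}v^{\nu-\alpha}e^{-v}\,dv.\label{genLap}
\end{equation}
The right side is $w(T/w)^{\ab}$ times an entire function of $T$, so it is holomorphic for
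$|w|>u_{0}$. We may therefore compute its coefficients on a large circle, cut at the negative
axis.

Write the integral in (\ref{genLap}) as $\Gamma(\nu+\ab)$ minus the upper incomplete gamma
function. The latter is $O(|T^{\nu-\alpha}e^{-\nu T}|)$ as $T\rightarrow\infty$ with
$|\arg T|\leq\pi$ \cite[6.5.32]{AS}. Since $e^{\nu f}=T^{-\nu}e^{\nu T}$, it contributes $O(1)$
to (\ref{genLap}). For $l\geq1$ its share of the coefficient of $w^{l}$ thus tends to zero as
the radius grows. In the other term the circle becomes a Hankel contour, and Schl\"{a}fli's
integral \cite[\S6.2]{Watson} reads
\[
\frac{1}{2\pi i}\int_{-\infty}^{(0+)}w^{-(l-\alpha+\nu)-1}e^{(\gamma w-b/w)/\theta}\,dw
=u_{0}^{-(l-\alpha+\nu)/2}J_{l-\alpha+\nu}\Bigl(\frac{\beta}{\theta}\Bigr).
\]
Hence, for $l\geq1$,
\begin{gather}
\Lambda_{l}(\theta)=\sqrt{\frac{\rho}{\phi}}\,u_{0}^{-(l-\alpha)/2}\,
\Gamma\Bigl(\frac{\phi}{\theta}+1-\alpha\Bigr)
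J_{l-\alpha+\phi/\theta}\Bigl(\frac{\beta}{\theta}\Bigr)e^{\Upsilon(\theta)},\label{Lap}\\
\Upsilon(\theta)=\Bigl(\frac{\phi}{\theta}-\alpha\Bigr)\ln\frac{\theta}{\phi}
+\frac{2b}{\theta}-\frac{\phi}{2\theta}\ln u_{0}.\nonumber
\end{gather}

Let $\widetilde{\Lambda}_{l}(\theta)$ denote the right side of (\ref{Lap}), for every
$l\in\mathbb{Z}$. In the power series of $J$ the fractional powers of $\theta$ cancel. So
$\widetilde{\Lambda}_{l}$ is holomorphic off the segment $[\theta_{0},0]$, and behaves like a
nonzero multiple of $\theta^{-l}$ at infinity. For $l\geq1$, (\ref{BC}) shows that
$\widetilde{\Lambda}_{l}(\theta)/\theta$ is the Laplace transform of $1-Q_{l}$. Inverting the
series (\ref{Q}) term by term gives
\begin{equation}
1-Q_{l}(\chi)=\frac{1}{2\pi i}\int_{\mathrm{Br}}e^{\chi\theta}\,
\widetilde{\Lambda}_{l}(\theta)\,\frac{d\theta}{\theta},\label{inv}
\end{equation}
where $\mathrm{Br}$ is a counterclockwise loop around $[\theta_{0},0]$. By the Bessel
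recurrence, both sides satisfy (\ref{cornereq}) for all $l$. That equation determines the
function with index $l-1$ from those with indices $l$ and $l+1$, so (\ref{inv}) holds for every
$l\in\mathbb{Z}$.

The loop can be opened into a vertical line with $\operatorname{Re}\theta>0$, as in \cite{DK1},
if $l\geq1$, or if $l=0$ and $\chi>0$. For $l<0$ the integrand does not decay on such a line,
and the Bromwich integral of \cite{DK1} has to be read as the loop integral.

Finally, $\Phi^{\prime}(\gamma)=\ln u_{0}$. Combining (\ref{stirling}), (\ref{loynes}),
(\ref{couple}) and (\ref{inv}), we obtain the following.

\begin{result}\label{R2}
Under the assumptions of Result \ref{R1}, fix $l\in\mathbb{Z}$ and $\chi\geq0$, and let
$k=\lfloor c\rfloor+l$ and $x=\chi/N$. Then, uniformly in $\alpha\in(0,1)$,
\begin{align*}
F_{k}(x)&\sim\frac{e^{N\Phi(\gamma)}}{\sqrt{2\pi N\gamma(1-\gamma)}}\,
u_{0}^{l-\alpha}\,[1-Q_{l}(\chi)]\\
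&=\frac{e^{N\Phi(\gamma)}}{\sqrt{2\pi N\gamma(1-\gamma)}}\sqrt{\frac{\rho}{\phi}}\,
\frac{u_{0}^{(l-\alpha)/2}}{2\pi i}\int_{\mathrm{Br}}e^{\chi\theta+\Upsilon(\theta)}\,
\Gamma\Bigl(\frac{\phi}{\theta}+1-\alpha\Bigr)
J_{l-\alpha+\phi/\theta}\Bigl(\frac{\beta}{\theta}\Bigr)\frac{d\theta}{\theta},
\end{align*}
where $Q_{l}$ is the series (\ref{Q}) and $\mathrm{Br}$ is as in (\ref{inv}). If $\chi=0$ and
$l\geq1$, both sides are zero.
\end{result}

The first line is the spectral representation of \cite{DK1}, with its coefficients written out,
and the second is the integral representation. Results \ref{R1} and \ref{R2} together make up
Result 1 of \cite{DK1}.

\section{Summary and discussion}

Each ingredient of the ray expansion has a probabilistic meaning. The ray is the reversed mean
path of the tilted sources, $s$ is the tilt, and $t$ is the time at which the net input peaks. In
$R$ the untilted mean of the net input stays below $x$, so the rare event is $M>x$. In $R^{C}$ it
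rises above $x$, so the rare event is $M\leq x$. This explains the change of sign of $s$ across
$y=Y_{0}(z)$.

The leading term (\ref{goal}) factors as
\[
\frac{e^{NW(t)}}{|s|\sqrt{2\pi N\sigma_{11}}}\times
\Bigl(1+\frac{s\sigma^{2}}{\rho}\Bigr)^{-1/2}.
\]
The first factor is the Bahadur-Ranga Rao estimate for the single variable $A(t)$. The second
accounts for the height $\xi^{2}/(2\rho)$ of the parabola above $A(t)$. Together they give the
whole amplitude, including the factor $\sqrt{\rho}/(2\pi s)$ that was found in \cite{DK1} by
matching to the corner. For this reason the proofs of Results \ref{R1} and \ref{R2} are
independent of each other.

\end{document}
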